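# On the volume of short linear relaxations of the graph of a simple monomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a nonnegative box with at most one positive lower bound, Lee, Skipper and Speakman described the convex hull of the graph of $x_1\cdots x_n$ by the variable bounds and $2n+1$ further inequalities. We determine how far this extends to $k$ positive lower bounds when exactness is weakened to closeness in volume. For the worst-case ratio of the volume of the best relaxation with $s$ linear inequalities to that of the hull, we give: (i) bounds of matching form on its excess over 1, for $k\le n/2$; (ii) its order of magnitude for all $k$ and all $s\ge n+2$, also with a prescribed number of auxiliary variables; and (iii) the formula $1+\Theta(1/(s^{2/n}-1))$, for $k=n$ and $n+2\le s\le (n/90)^n$.

## 1 Introduction

Spatial branch-and-bound (sB&B) repeatedly replaces the graph of a nonconvex function on a box by a convex relaxation. The convex hull is the tightest choice, but a solver can only afford a limited number of inequalities and auxiliary variables. So we would like to know how much must be lost under a given budget. We study this for simple monomials, measuring the loss by volume.

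For $n\ge2$ and $0\le a_i<b_i$, let

$$C_n(a,b):=\operatorname{conv}\{(x,y)\in\mathbb R^{n+1}: a\le x\le b,\ y=x_1\cdots x_n\}.$$

This set is a polytope [2]. For $0\le d<s$, an *$(s,d)$-relaxation* is a set $R\supseteq C_n(a,b)$ that is the projection of the solution set of $a\le x\le b$ and at most $s$ further linear inequalities in $x$, $y$ and $d$ auxiliary variables. The inequalities may depend on the box in any way, and they need not describe facets. Define

$$\rho_n^k(s,d):=\sup_{a,b}\ \inf_R\ \frac{\operatorname{vol}(R)}{\operatorname{vol}(C_n(a,b))},\qquad \rho_n^k(s):=\rho_n^k(s,0),$$

where the supremum is over boxes with at most $k$ positive lower bounds, and the infimum is over $(s,d)$-relaxations.

Theorem 1 of Lee, Skipper and Speakman [1] gives $\rho_n^1(2n+1)=1$, and they propose larger $k$ as a next step. In Section 3, we show that for $k\le n/2$ the excess $\rho_n^k(s)-1$ falls in steps: roughly, each factor $k$ in $s$ buys a factor $k/n$. In Section 4, we show that for all $k$ and all $s\ge n+2$,

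$$\rho_n^k(s,d)=\Theta\left(1+\frac{k\ln(n-k+2)}{(n-k+2)\,\sigma}\right),\qquad\text{where }\ \sigma:=(d+1)\ln\frac{es}{d+1}.$$

In Section 5, we show that for $n+2\le s\le(n/90)^n$,

$$\rho_n^n(s)=1+\Theta\left(\frac1{s^{2/n}-1}\right).$$

To illustrate, fix $\gamma>1$, allow $\lceil n^\gamma\rceil$ inequalities and no auxiliary variables, and let $n\to\infty$. Then the worst-case ratio

- tends to 1 if and only if $k=o(n)$;
- stays bounded if and only if $n-k=\Omega(n)$;
- has order $n/\ln n$ when $k=n$.

For $k=n$, a bounded ratio with this many inequalities requires on the order of $n/\ln n$ auxiliary variables, and that many suffice. With $O(n)$ inequalities it requires $\Omega(n)$ auxiliary variables, which is the order used by recursive McCormick relaxations [3]. We also show that branching does little to repair the loss (Corollary 2).

**Closely related literature.** The concave envelope of the monomial is a Lovász extension [4, 5], and it has $n!$ affine pieces on a positive box. This rules out short exact descriptions in the original variables, but it does not limit approximation. Pointwise errors of the hull are studied in [6], and those of recursive McCormick relaxations in [7]. For $n=3$, the volumes of the hull and of the double-McCormick relaxations are computed in [8]; see [9] for the hull on mixed-sign boxes. The effect on volume of the choice of linearization points is studied in [10], for perspective relaxations of univariate functions. All of these concern particular relaxations. We know of no earlier lower bound on the volume of every relaxation of $C_n(a,b)$ of a given size.

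**Broader literature on volumes and approximation.** Comparing relaxations by volume goes back to [11] and is surveyed in [12]. The exponent $2/n$ is familiar from approximating convex bodies in $\mathbb R^{n+1}$ by polytopes [13, 14]. There the constants depend on the dimension, and the lower bounds need curvature. Here the constants are absolute, and the body is a polytope. Our use of cells and their centroids comes from that subject and from quantization. The lower bound in Section 3 is a quantitative form of the hiding-set argument [15]. Lower bounds for extended formulations, such as the recent ones in [16], do not restrict the number of auxiliary variables, and they measure error by objective values.

**Notation.** Let $N:=\{1,\dots,n\}$ and $m:=n-k$. We take $a_i=0$ for $i\in Z:=\{1,\dots,m\}$, and we put $K:=N\setminus Z$. We write $(k)_j:=k(k-1)\cdots(k-j+1)$ and $u^+:=\max\{u,0\}$. Integrals without a stated domain are over $[0,1]^n$. In the theorems and their proofs, all implied constants are absolute.

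## 2 Envelopes

This section collects the tools that our three theorems share.

Put $\pi_i:=1-a_i/b_i\in(0,1]$, so that $\pi_i=1$ for $i\in Z$. We substitute $x_i=a_i+(b_i-a_i)z_i$ and divide $y$ by $\prod_i b_i$, which preserves ratios of volumes. The monomial becomes

$$f(z):=\prod_{i\in N}(1-\pi_i+\pi_iz_i),\qquad z\in[0,1]^n.$$

The hull becomes the region $\mathcal C$ between the convex envelope $\underline f$ and the concave envelope $\overline f$.

Let $z^t$ be the 0/1 vector with ones exactly where $z_i>t$, so that $z=\int_0^1z^t\,dt$. Let $A\subseteq N$ contain each $i$ independently with probability $\pi_i$, and let an empty minimum equal 1. For an ordering $\nu$ of $N$, let

$$\ell_\nu(z):=\sum_{r=1}^n\Big(\pi_{\nu(r)}\prod_{q<r}(1-\pi_{\nu(q)})\Big)z_{\nu(r)}+\prod_{i\in N}(1-\pi_i).$$

The first lemma is known [4, 5]; we include a proof of the form that we use.

**Lemma 1.** *For $z\in[0,1]^n$,*

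$$\overline f(z)=\mathbb E\min_{i\in A}z_i=\int_0^1f(z^t)\,dt=\int_0^1\prod_{i:\,z_i\le t}(1-\pi_i)\,dt=\min_\nu\ell_\nu(z).\tag{1}$$

*The minimum is attained when $z_{\nu(1)}\le\dots\le z_{\nu(n)}$.*

*Proof.* The expectation is concave in $z$ and is at least $\mathbb E\prod_{i\in A}z_i=f(z)$, so it is at least $\overline f(z)$. It equals $\int_0^1\Pr[\min_{i\in A}z_i>t]\,dt$, which gives both integrals. The first integral is at most $\overline f(z)$, by Jensen's inequality. Finally, $\ell_\nu(z)$ is the expected value of $z_i$, where $i$ is the first element of $A$ in the order $\nu$ (with value 1 if $A=\emptyset$). ∎

Let

$$P(t):=\prod_{i\in N}(1-\pi_it),\qquad \lambda:=\sum_{i\in N}\pi_i,\qquad \Lambda:=1+\lambda,\qquad \kappa:=\sum_{i\ne j}\pi_i\pi_j,$$

where the last sum is over ordered pairs. On $[0,1]$, the function $P''(t)=\sum_{i\ne j}\pi_i\pi_j\prod_{l\ne i,j}(1-\pi_lt)$ is nonnegative and nonincreasing, and

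$$\kappa(1-\lambda t)\le P''(t)\le\kappa\min\{1,e^{3-\Lambda t}\}.\tag{2}$$

**Lemma 2.** *We have $\kappa/(96\Lambda^3)\le\operatorname{vol}(\mathcal C)\le\int\overline f\le1/\lambda$. If $\lambda\ge2$, then $\operatorname{vol}(\mathcal C)\ge1/(648\lambda)$.*

*Proof.* By (1), $\int\overline f=\int_0^1P\le\int_0^1e^{-\lambda t}dt\le1/\lambda$. Also $0\le\int\underline f\le\int f=P(1/2)$. Hence

$$\operatorname{vol}(\mathcal C)\ge\int_0^1P-P(1/2)=\frac12\int_0^1\min\{t,1-t\}^2P''(t)\,dt.$$

On $[0,1/(2\Lambda)]$ we have $P''\ge\kappa/2$, which gives the first bound. If $\lambda\ge2$, then $\kappa\ge\lambda^2-\lambda\ge\lambda^2/2$ and $\Lambda\le3\lambda/2$, which gives the last. ∎

A relaxation of finite volume has the form $\{(z,y):z\in[0,1]^n,\ L(z)\le y\le U(z)\}$. We call $L$ its *floor* and $U$ its *roof*.

**Lemma 3.** *The roof of an $(s,d)$-relaxation $R$ of finite volume is the minimum of at most $e^\sigma$ affine functions (at most $s$, if $d=0$), each at least $\overline f$ on the cube. Moreover,*

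$$\frac{\operatorname{vol}(R)}{\operatorname{vol}(\mathcal C)}\ \ge\ 1+\lambda\int(U-\overline f)\ \ge\ \lambda\int U.\tag{3}$$

*Proof.* Let $B$ be the $s\times d$ coefficient matrix of the auxiliary variables. The projection is described by the bounds and one inequality for each extreme ray of $\{\mu\ge0:\mu^{\mathsf T}B=0\}$; see [17, Ch. 3]. Such a ray is determined by its support, which has at most $d+1$ elements. So there are at most $\sum_{j\le d+1}\binom sj\le e^\sigma$ rays.

For (3), use $\operatorname{vol}(R)\ge\operatorname{vol}(\mathcal C)+\int(U-\overline f)$ and Lemma 2. ∎

We divide the cube into *cells* according to which affine function attains the minimum in $U$, ignoring cells of volume zero. If a cell $D$ has centroid $\bar z$, then

$$\int_DU\ge\operatorname{vol}(D)\,\overline f(\bar z).\tag{4}$$

In the other direction, we can choose the cells first and support the envelopes at their centroids.

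**Lemma 4.** *For every box and every integer $Q\ge1$, there are:*

*(a) a floor $L\le\underline f$ with at most $Q^n$ affine pieces and $\int(\underline f-L)\le P''(1/2)/Q^2$;*

*(b) an affine roof $U\ge\overline f$ with $\int(U-\overline f)\le\kappa/12$;*

*(c) a roof $U\ge\overline f$ with at most $(Q+1)^n$ affine pieces and $\int(U-\overline f)=O(\kappa/(\Lambda^3Q^2))$.*

*Proof.* A *grid* is a finite subset of $[0,1]$ containing 0 and 1. We write $\delta(t)$ for the distance from $t$ to the grid. One grid for each coordinate divides the cube into boxes, and we let $\hat z$ be the center of the box containing $z$. Supporting affine functions at all of the centers give a floor and a roof with

$$\int L\ge\int\underline f(\hat z)\,dz,\qquad \int U\le\int\overline f(\hat z)\,dz.$$

**Part (a).** In every coordinate, use the grid $\{1-(j/Q)^2:0\le j\le Q\}$. Comparing $t$ with the next grid point to its right gives $\delta(t)\le2\sqrt{1-t}/Q$. For a convex piecewise-linear $\phi$ on $[0,1]$, the error formula for the midpoint rule then gives

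$$\int_0^1\big(\phi(t)-\phi(\hat t)\big)dt=\frac12\int_0^1\delta(t)^2\,d\phi'(t)\le\frac2{Q^2}\big(\phi(1)-\phi(0)-\phi'(0)\big).$$

Apply this to $\underline f$ as a function of $z_i$ alone. Let $f_i$ be the product of the other $n-1$ factors of $f$, and let $\underline f_i$ be its convex envelope. Restricting to faces of the cube gives $\phi(1)=\underline f_i$ and $\phi(0)=(1-\pi_i)\underline f_i$. The function $(1-\pi_i)\underline f_i+\pi_if_i(0)z_i$ is a convex minorant of $f$, so $\phi'(0)\ge\pi_if_i(0)$. Therefore

$$\phi(1)-\phi(0)-\phi'(0)\le\pi_i\big(f_i(z)-f_i(0)\big).$$

Now let $z$ be uniform on the cube, and replace $z_i$ by $\hat z_i$ for one $i$ at a time. At each step, the other coordinates are independent with mean $1/2$. So the total error is at most

$$\frac2{Q^2}\sum_{i\in N}\pi_i\Big(\prod_{l\ne i}\big(1-\tfrac{\pi_l}2\big)-\prod_{l\ne i}(1-\pi_l)\Big)=\frac{2\big(P'(1)-P'(1/2)\big)}{Q^2}\le\frac{P''(1/2)}{Q^2}.$$

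**Part (b).** Use the grid $\{0,1\}$. By (1) and (2), the error is

$$\tfrac12\big(P(0)+P(1)\big)-\int_0^1P=\frac12\int_0^1t(1-t)P''(t)\,dt\le\frac\kappa{12}.$$

**Part (c).** We choose the $n$ grids independently at random. Each consists of the point 1, the points $j/(\Lambda(Q-j))$ for $0\le j<Q$, and one random point, which is $4^r/\Lambda$ with probability $2^{-r}$ for $r\ge1$. Points above 1 are discarded. Each grid has at most $Q+1$ intervals.

The points $j/(\Lambda(Q-j))$ have spacing $1/Q$ in the variable $\Lambda t/(1+\Lambda t)$. Comparing $t$ with the nearest of them on its left, we obtain

$$\Delta(t):=\mathbb E\,\delta(t)^2\le\frac{(1+\Lambda t)^4}{\Lambda^2Q^2}.\tag{5}$$

For a fixed grid and almost every $t$, the probability that $\hat z_i\le t$ equals the grid point nearest to $t$. Let $F(t)$ be the expectation of that point. By (1) and independence, $\mathbb E\int\overline f(\hat z)\,dz=\int_0^1P(F(t))\,dt$.

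We have $(F-t)^2\le\Delta$. Also, $\Delta$ is Lipschitz, vanishes at 0 and 1, and satisfies $\Delta'=2(t-F)$ almost everywhere. Integration by parts gives $\int_0^1P'(t)(F-t)\,dt=\frac12\int_0^1P''\Delta$. Because $P''$ is nonincreasing, Taylor's formula now yields

$$\int_0^1\big(P(F(t))-P(t)\big)dt\le\int_0^1P''\big(\min\{t,F(t)\}\big)\,\Delta(t)\,dt.$$

If $4^r\le\Lambda t<4^{r+1}$ with $r\ge1$, then the random point ensures $\Lambda F(t)\ge2^{-r}4^r\ge\sqrt{\Lambda t}/2$. Hence $\Lambda\min\{t,F(t)\}\ge\sqrt{\Lambda t}/2-1$ throughout $[0,1]$. By (2) and (5), the expected error is at most

$$\frac{e^4\kappa}{\Lambda^3Q^2}\int_0^\infty(1+u)^4e^{-\sqrt u/2}\,du.$$

The integral is finite, and some choice of grids does at least as well as the expectation. ∎

## 3 Few positive lower bounds

We begin with the range nearest to [1], where at least half of the lower bounds are zero.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge3$ and $1\le j\le k\le n/2$:*

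*(i) if $s\le m(k)_j/2$, then $\rho_n^k(s)\ge1+(c_1k/n)^j$;*

*(ii) if $s\ge2m(k)_{j-1}+1$, then $\rho_n^k(s)\le1+(c_2k/n)^j$.*

*Proof.*

**Lower bound.** We construct $m(k)_j$ regions such that no valid inequality is accurate on two of them. Take $\pi_i=1/2$ for $i\in K$, and let $h:=1/(4n)$. Consider a tuple $\omega=(i_1,\dots,i_{j+1})$, with distinct $i_1,\dots,i_j\in K$ and with $i_{j+1}\in Z$. Let $E_\omega$ be the set of points of the cube with

$$(2r-2)h\le z_{i_r}\le(2r-1)h\quad(1\le r\le j+1),\qquad z_i\ge(2j+2)h\quad\text{for all other }i.$$

These sets are disjoint. Each has volume at least $h^{j+1}(1-\frac{j+1}{2n})^n\ge(h/e)^{j+1}$.

Suppose that $z\in E_\omega$ and that the ordering $\nu$ does not begin with $\omega$. Let $r$ be the first position with $\nu(r)\ne i_r$. In $\ell_\nu$, the coefficients of $z_{i_1},\dots,z_{i_{r-1}}$ sum to $1-2^{1-r}$, and the coefficient of $z_{i_r}$ is at most $\pi_{i_r}2^{-r}$. For $(2r-1)h<t<2rh$, the vector $z^t$ has zeros exactly at $i_1,\dots,i_r$. Because $\ell_\nu(\mathbf 1)=1$,

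$$\ell_\nu(z^t)-f(z^t)\ge2^{1-r}-\pi_{i_r}2^{-r}-2^{1-r}(1-\pi_{i_r})=\pi_{i_r}2^{-r}\ge2^{-j-2}.$$

For every other $t$, this difference is nonnegative. Integrating over $t$ gives $\ell_\nu(z)\ge\overline f(z)+\eta$, where $\eta:=2^{-j-2}h$.

Now let $z\in E_\omega$ and $z'\in E_{\omega'}$ with $\omega\ne\omega'$, and let $\nu$ attain the minimum in (1) at $(z+z')/2$. The ordering $\nu$ cannot begin with both tuples. So every affine $\ell\ge\overline f$ satisfies

$$\ell(z)+\ell(z')\ge\ell_\nu(z)+\ell_\nu(z')\ge\overline f(z)+\overline f(z')+\eta.$$

Thus the set where $\ell<\overline f+\eta/2$ meets at most one region. If $s\le m(k)_j/2$, it follows that $U\ge\overline f+\eta/2$ throughout at least half of the regions. We have $\lambda\ge m\ge n/2$ and $(k)_j\ge(k/e)^j$, so (3) gives

$$\rho_n^k(s)-1\ge\lambda\,\frac{m(k)_j}2\Big(\frac he\Big)^{j+1}\frac\eta2\ge\frac1{1024e}\Big(\frac k{8e^2n}\Big)^j.$$

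**Upper bound.** Take any box with $\pi_i=1$ on $Z$. Use $y\ge0$, together with $y\le\ell_\nu(z)$ for all $\nu$ in which fewer than $j$ elements of $K$ precede the first element of $Z$. The function $\ell_\nu$ does not depend on the order after that element. So the roof uses at most $m\sum_{i<j}(k)_i\le2m(k)_{j-1}$ inequalities.

Let $\tau:=\min_{i\in Z}z_i$. We always have $U\le\tau$, and $U=\overline f$ unless at least $j$ coordinates in $K$ are below $\tau$. Hence

$$\int(U-\overline f)\le\binom kj\int\tau^{j+1}=\binom kj\frac{(j+1)!\,m!}{(m+j+1)!}\le\frac{2(j+1)}n\Big(\frac{2k}n\Big)^j.$$

The floor contributes $\int\underline f\le P(1/2)\le2^{-n/2}$. This is $O(n^{-1}(2k/n)^j)$, because $(2k/n)^j\ge(2k/n)^k\ge e^{-n/(2e)}$. Finally, $2\le m\le\lambda\le n$, so Lemma 2 gives $\operatorname{vol}(\mathcal C)\ge1/(648n)$. The relative excess is therefore $O((j+1)(2k/n)^j)$. ∎

Part (ii) with $j=1$ shows that $2n+1$ inequalities, the number used in [1], remain asymptotically exact in volume whenever $k=o(n)$. Part (i) with $j=\lceil\gamma\rceil$, together with monotonicity in $k$, shows that $\lceil n^\gamma\rceil$ inequalities do not achieve this when $k=\Omega(n)$.

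## 4 Auxiliary variables

Next, we allow any number of positive lower bounds, and we find the rate at which auxiliary variables can be exchanged for inequalities.

**Theorem 2.** *Let $n\ge2$, $0\le k\le n$, $s\ge n+2$ and $0\le d<s$. Put*

$$M:=n-k+2,\qquad \sigma:=(d+1)\ln\frac{es}{d+1},\qquad X:=\frac{k\ln M}{M\sigma}.$$

*Then $\max\{1,X/120\}\le\rho_n^k(s,d)=O(1+X)$.*

The lower bound rests on the fact that the centroid of a large cell has few small coordinates.

**Lemma 5.** *Suppose that $1-\pi_i\ge\theta>0$ for all $i\in K$, where $\theta<1$. If $U\ge\overline f$ is the minimum of at most $S$ affine functions, then for every real $T\ge M$,*

$$\int U\ge\frac1{4eT}\,\theta^{\ln(8S)/\ln T}.$$

*Proof.* Put $t:=1/(2eT)$. Call a cell *large* if its volume is at least $1/(4S)$. The large cells have total volume at least $3/4$.

Suppose that the centroid $\bar z$ of a large cell has $q\ge1$ coordinates that are at most $t$. By Markov's inequality, these coordinates sum to at most $2qt$ on at least half of the cell. Hence

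$$\frac1{8S}\le\frac{(2qt)^q}{q!}\le(2et)^q=T^{-q},$$

and so $q\le q_0:=\ln(8S)/\ln T$.

Let $\mu(z)$ be the minimum of $t$ and the $z_i$ with $i\in Z$. At levels below $\mu(\bar z)$, the product in (1) has at most $q_0$ factors, all indexed by $K$. So $\overline f(\bar z)\ge\theta^{q_0}\mu(\bar z)$. By (4) and the concavity of $\mu$, every large cell $D$ satisfies $\int_DU\ge\theta^{q_0}\int_D\mu$.

We have $\mu=t$ outside a set of volume at most $mt<1/4$. Summing over the large cells, and using $U\ge0$ elsewhere, gives $\int U\ge\theta^{q_0}t/2$. ∎

*Proof of Theorem 2.*

**Lower bound.** Note that $e^\sigma\ge es\ge\max\{M,8\}$. Hence $H:=(\sigma+\ln8)/\ln M$ satisfies $1\le H\le2\sigma/\ln M$. Take $a_i/b_i=\theta:=e^{-1/H}$ for $i\in K$, so that $\lambda\ge k(1-\theta)\ge k/(2H)$. By Lemma 3, and Lemma 5 with $S=e^\sigma$ and $T=M$, every $(s,d)$-relaxation has volume ratio at least

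$$\frac k{2H}\cdot\frac1{4e^2M}\ge\frac X{16e^2}\ge\frac X{120}.$$

**Upper bound: easy boxes.** Take any box with $\pi_i=1$ on $Z$. If $\lambda<2$, use the two inequalities from Lemma 4(a) with $Q=1$ and Lemma 4(b). The excess volume is $O(\kappa)$, which is $O(\operatorname{vol}(\mathcal C))$ by Lemma 2.

If $\lambda\ge2$, we use the floor $y\ge0$. By Lemma 2, it suffices to find a roof, within the budget, that has

$$\int U=O\big((1+X)/\lambda\big).\tag{6}$$

Let $U_0(z)$ be the minimum of 1 and the $z_i$ with $i\in Z$. This roof uses $m+1$ inequalities, and $\int U_0=1/(m+1)\le2/M$. So it satisfies (6) whenever

$$\xi:=\frac\lambda{M(1+X)}$$

is at most an absolute constant. From now on, we assume that $\xi$ exceeds a sufficiently large absolute constant. In particular, $k\ge\sum_{i\in K}\pi_i=\lambda-m\ge\lambda/2$.

**Blocks.** Put

$$g:=\frac{M\xi}{100}=\frac\lambda{100(1+X)},\qquad r_0:=\lceil\ln\xi\rceil,\qquad g_r:=\lfloor g/r^2\rfloor\quad(1\le r\le r_0).$$

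As $\xi$ is large, $g\ge\max\{M,3\}$ and every $g_r\ge1$.

List $K$ in nonincreasing order of $\pi_i$. We cut consecutive blocks from the front of this list, in stages $r=1,\dots,r_0$. The *weight* of a block is its least $\pi_i$. In stage $r$, we cut blocks of size $g_r$ until their weights sum to at least 1.

Within a stage, each $\pi_i$ in the first block is at most 1, and each $\pi_i$ in a later block is at most the weight of the preceding block. So the $\pi_i$ used in stage $r$ sum to at most $2g_r$, even if its last block were incomplete. Over all stages, they sum to at most $4g\le\lambda/4$. Hence the list is never exhausted, and the unused $\pi_i$ sum to at least $\lambda/4$.

It follows that every weight is at least $\lambda/(4k)$, so each stage has at most $\lceil4k/\lambda\rceil\le6k/\lambda$ blocks. Denote all of the blocks, in order, by $B_1,\dots,B_p$, and their weights by $w_1,\dots,w_p$. Then $p+1\le8kr_0/\lambda$.

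**The roof.** Define

$$U(z):=\sum_{q=1}^p\Big(w_q\prod_{l<q}(1-w_l)\Big)\min_{i\in B_q}z_i+\Big(\prod_{l=1}^p(1-w_l)\Big)U_0(z).$$

To check validity, fix $z$, and let $i_q$ attain the minimum in $B_q$. Because $w_q\le\pi_{i_q}$, there is a random subset $A'\subseteq A\cap\{i_1,\dots,i_p\}$ containing each $i_q$ independently with probability $w_q$. Bound $\min_{i\in A}z_i$ by $z_{i_q}$ for the first $i_q\in A'$, or by $U_0(z)$ if $A'=\emptyset$. Taking expectations gives $\overline f(z)\le U(z)$.

The coefficients belonging to stage $r$ sum to at most $e^{1-r}$, and each minimum in that stage has integral $1/(g_r+1)\le r^2/g$. The coefficient of $U_0$ is at most $e^{-r_0}\le1/\xi$. Therefore

$$\int U\le\frac1g\sum_{r\ge1}r^2e^{1-r}+\frac2{M\xi}=O(1/g),$$

which is (6).

**The budget.** The roof is a sum of $p+1$ terms. Each is a minimum of at most $g$ affine functions, and there are at most $n+1$ such functions in all. We have $\lambda\ge\xi MX=\xi k\ln M/\sigma$ and $\ln g\le(1+\log_2\xi)\ln M$. As $\xi$ is large,

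$$(p+1)\ln g\le\frac{8\lceil\ln\xi\rceil(1+\log_2\xi)}\xi\,\sigma\le\frac\sigma4.\tag{7}$$

Split the terms into at most $d+1$ groups of at most $h:=\lceil(p+1)/(d+1)\rceil$ terms each. The sum of a group is a minimum of at most $g^h$ affine functions. For each group but the last, introduce an auxiliary variable, and bound it above by each of the group's affine functions. Bound $y$ minus the sum of the auxiliary variables by each affine function of the last group. This system projects to $y\le U(z)$.

If $h=1$, we have used at most $n+2\le s$ inequalities, including $y\ge0$. If $h\ge2$, then $h\le2(p+1)/(d+1)$, so (7) gives $g^{2h}\le es/(d+1)$. Since $g^h\ge9$, we have used at most $(d+1)g^h+1\le(d+1)g^{2h}/e\le s$ inequalities. ∎

The worst box above depends on the budget, but a nearly linear loss also occurs on ordinary boxes.

**Corollary 1.** *Let $0<\theta\le1/2$. On every box with $a_i/b_i\ge\theta$ for all $i$, every $(s,d)$-relaxation has volume ratio at least*

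$$\frac\lambda{4e}\exp\Big(-2\sqrt{\ln(1/\theta)\,(\sigma+\ln8)}\Big).$$

*In particular, on $[1,2]^n$, polynomially many inequalities in the original variables leave a ratio of at least $n^{1-o(1)}$.*

*Proof.* Use Lemmas 3 and 5 with $k=n$, $S=e^\sigma$ and $\ln T=\sqrt{\ln(1/\theta)(\sigma+\ln8)}$. ∎

In sB&B, the relaxation is rebuilt on each subbox. We now compare all of the leaves together with the hull at the root.

**Corollary 2.** *Let $0\le d<s$ and $J\ge1$, and put $H:=(\sigma+\ln8)/\ln2+\ln J$. Partition $[e^{-1/H},1]^n$ into at most $J$ boxes, and choose an $(s,d)$-relaxation on each. The total volume of these relaxations is at least*

$$\frac n{16e^3H}-1$$

*times the volume of the convex hull over the undivided box.*

*Proof.* Put $\theta:=e^{-1/H}$, and divide all volumes by $(1-\theta)^n$. Consider a subbox $[a',b']$ with relative side lengths $h_i$ and relative volume $v=\prod_ih_i$. By the weighted AM–GM inequality, $b_i'\ge\theta+(1-\theta)h_i\ge h_i^{1-\theta}$. So $\prod_ib_i'\ge v^{1/H}$.

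We have $a_i'/b_i'\ge\theta$, so Lemma 5 applies on the subbox with $T=2$. Undoing the scaling of $y$, the roof there has mean height at least $v^{1/H}/(8e^2)$. By convexity, the sum of $v^{1+1/H}$ over the subboxes is at least $J^{-1/H}\ge1/e$. So the roofs have total integral at least $1/(8e^3)$.

The floors lie below the monomial. By Lemma 2, its integral and the volume of the root hull are both at most $1/\lambda$, where $\lambda=n(1-\theta)\ge n/(2H)$. The ratio is therefore at least $\lambda/(8e^3)-1$. ∎

So on this box, $e^{o(n)}$ leaves, each with $e^{o(n)}$ inequalities in the original variables, enclose far more volume than the root hull does without branching.

## 5 Many inequalities

Finally, for $k=n$, we follow the ratio down toward 1.

**Theorem 3.** *For $n+2\le s\le(n/90)^n$,*

$$\rho_n^n(s)-1=\Theta\left(\frac1{s^{2/n}-1}\right).$$

*The upper bound holds for all $s\ge n+2$.*

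The range of $s^{1/n}$ cannot be extended by more than a constant factor. Each affine piece of an envelope lies over a full-dimensional 0/1 polytope, whose volume is at least $1/n!$. So $\rho_n^n(2\,n!)=1$.

*Proof.*

**Outline.** The quantity $1/(s^{2/n}-1)$ has order $s^{-2/n}$ when $s\ge8^n$, and order $n/\ln s$ when $s<8^n$. We prove that $\rho_n^n(s)-1$ is $O(s^{-2/n})$ for $s\ge8^n$, and that it is $\Omega(s^{-2/n})$ for $s\le(n/90)^n$. These two bounds settle the case $s\ge8^n$.

For $s<8^n$, Theorem 2 gives $\rho_n^n(s)=\Theta(n/\ln s)$. In the stated range, the second bound keeps $\rho_n^n(s)$ away from 1, so $\rho_n^n(s)-1$ has the same order.

**Upper bound.** For $s\ge8^n$, put $Q:=\lfloor(s/2)^{1/n}\rfloor-1\ge s^{1/n}/4$. Parts (a) and (c) of Lemma 4 use at most $2(Q+1)^n\le s$ inequalities. By (2), $P''(1/2)=O(\kappa/\Lambda^3)$. So the excess volume is $O(\kappa/(\Lambda^3Q^2))$, which is $O(\operatorname{vol}(\mathcal C)/Q^2)$ by Lemma 2.

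**Lower bound: error on a cell.** Take $\pi_i=1/n$ for all $i$, so that $\lambda=1$. Let $z^*$ be the nondecreasing rearrangement of $z$. By Lemma 1,

$$\overline f(z)=\Big(1-\frac1n\Big)^n+\sum_{r=1}^n\frac1n\Big(1-\frac1n\Big)^{r-1}z_r^*,$$

and consecutive coefficients decrease by at least $1/(en^2)$. Let

$$W(z):=\sum_{i<j}|z_i-z_j|=\sum_{r=1}^n(2r-n-1)z^*_r.$$

The coefficients of $z_r^*$ in $\overline f+W/(2en^2)$ are still nonincreasing. By the rearrangement inequality, this function is a minimum of affine functions, and so it is concave.

Fix a cell $D$ with centroid $\bar z$, and number the coordinates so that $\bar z_1\le\dots\le\bar z_n$. By (4) and Jensen's inequality,

$$\int_D(U-\overline f)\ge\frac1{2en^2}\int_D\big(W(z)-W(\bar z)\big)dz=\frac1{en^2}\int_D\sum_{i<j}(z_i-z_j)^+dz.\tag{8}$$

The equality holds because $W(\bar z)$ is the mean of $\sum_{i<j}(z_j-z_i)$ over $D$.

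The vectors $z^t$ and $(z^*)^t$ have equally many ones, and those of $(z^*)^t$ come last. If the two vectors differ in $2q(t)$ positions, then at least $q(t)^2$ pairs $i<j$ have $z_i>t\ge z_j$. Integrating over $t$,

$$\sum_{i<j}(z_i-z_j)^+\ge\int_0^1q(t)^2dt\ge\Big(\int_0^1q(t)\,dt\Big)^2=\frac14\|z-z^*\|_1^2.\tag{9}$$

**Lower bound: few points are nearly sorted.** Put $\varepsilon:=s^{-1/n}/90\ge1/n$. Every $z^*$ is within $\ell_1$-distance 1 of a nondecreasing vector with entries in $\{0,\frac1n,\dots,1\}$, and there are $\binom{2n}n\le4^n$ such vectors. So the points with $\|z-z^*\|_1\le\varepsilon n$ lie in at most $4^n$ balls of $\ell_1$-radius $2\varepsilon n$. Their volume is at most

$$4^n\frac{(4\varepsilon n)^n}{n!}\le(16e\varepsilon)^n=\frac{(16e/90)^n}s\le\frac1{2s}.$$

There are at most $s$ cells, each with its own numbering. Hence, on at least half of the cube, $\|z-z^*\|_1>\varepsilon n$ in the numbering of the cell containing $z$. By (3), (8) and (9),

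$$\rho_n^n(s)-1\ge\frac12\cdot\frac1{en^2}\cdot\frac{\varepsilon^2n^2}4=\frac{s^{-2/n}}{8e\cdot90^2}.\qquad∎$$

## 6 Outlook

Theorem 2 determines the ratio up to a constant factor, but not its excess over 1 when that excess is small. This remains open for $n/2<k<n$, and for relaxations with auxiliary variables. We have made no attempt to optimize constants, so the results should be read as statements about high degree. Our lower bounds count affine pieces, and it would be interesting to know what a small semidefinite constraint in the original variables can achieve. Mixed-sign boxes would need another approach, because Lemma 1 does not hold there.
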